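\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\parskip \medskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf A short proof of the integral characterization\\
of one-sided Skorokhod reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anantharam and Konstantopoulos proved that the one-sided Skorokhod
reflection of a continuous function of locally bounded variation on
$[0,\infty)$, starting at zero, is the maximal solution of a certain
integral equation. We give a short, self-contained proof by a descent
argument. The argument also gives a sharp rate of convergence for their
successive approximations.
\end{abstract}

\section{Introduction}
Skorokhod \cite{SK61} constructed diffusions on a half-line by adding to a
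continuous path just enough upward push to keep it nonnegative. For a path
$X:[0,\infty)\to\R$ with $X(0)=0$, the outcome is the function
\[
t\mapsto \sup_{0\le u\le t}\,(X(t)-X(u)),
\]
known as the one-sided Skorokhod reflection of $X$.

When $X$ is the difference between a cumulative input and a cumulative
service capacity, its reflection is the content of a fluid queue. If both
are continuous, this content satisfies an integral equation, equation
\eqref{ir} below, which underlies the fluid version of Little's law. This
``integral representation'' is due to Konstantopoulos, Zazanis and de
Veciana \cite{KZD} for a constant service rate (see also
\cite[\S3.5.3]{BB}) and to Konstantopoulos and Last \cite{KL} in greater
generality. Buckingham, Fralix and Kella \cite{BFK} later gave a short
derivation of a version for two-sided reflection.

In 2010 Konstantopoulos asked about the converse: does the equation
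determine the reflection? Anantharam and Konstantopoulos \cite{AK} answered
that the reflection is its largest solution. Theirs is the only earlier
proof of maximality known to us.\footnote{Our account of \cite{BFK} rests on
its abstract, which does not mention maximality. Our account of \cite{AK},
including the numbering of results, follows the arXiv version.}
They bound all solutions by a decreasing sequence of approximations and
transfer this sequence to the iterates of a second operator, acting on a
class of regulating functions. They then show by the Arzel\`a--Ascoli
theorem that the limit stays in the class, verify that it is a fixed point,
and bound all fixed points of the second operator.

The proof in this note compares an arbitrary solution with the reflection
directly. If the solution exceeds the reflection by more than $\epsilon$ at
some time, then it also does so at an earlier time, and at least $\epsilon$
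units of service capacity lie between the two times. A bounded interval
carries only finite capacity, so repeating this step gives a contradiction.
The proof needs no approximating sequence, second operator or compactness
argument.

Section \ref{theprob} sets up the notation and states the result, Theorem
\ref{mainthm}. Section \ref{directsec} shows that the reflection solves the
equation, and Section \ref{proofsec} shows that it dominates every solution.

\section{The problem}
\label{theprob}
Let $A$ and $C$ be nonnegative, locally finite Borel measures on
$[0,\infty)$, and assume throughout that $A$ has no atoms. We write $A(s,t]$
for $A((s,t])$, and $\vee$, $\wedge$ for maximum and minimum. Put
$X(s,t]:=A(s,t]-C(s,t]$. The reflection of $t\mapsto X(0,t]$ is
\begin{equation}
\label{Qstar}
Q^*(t):=\sup_{0\le u\le t}X(u,t],\quad t\ge0.
\end{equation}
Since $X(t,t]=0$ and $X(u,t]\le A(0,t]$, we have $0\le Q^*(t)\le A(0,t]$.
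The integral equation is
\begin{equation}
\label{ir}
Q(t)=\int_0^t\ind(Q(s)>C(s,t])~dA(s),\quad t\ge0.
\end{equation}
By a solution we mean any function $Q$ such that, for every $t\ge0$, the
integral is defined and equals $Q(t)$. The zero function is always a
solution, so \eqref{ir} alone does not in general single out $Q^*$.

\begin{theorem}
\label{mainthm}
Suppose that $A$ and $C$ are nonnegative, locally finite Borel measures on
$[0,\infty)$ and that $A$ has no atoms. Then $Q^*$ solves \eqref{ir}, and
every solution $Q$ satisfies $Q(t)\le Q^*(t)$ for all $t\ge0$. Thus $Q^*$ is
the unique maximal solution of \eqref{ir}.
\end{theorem}

This is \cite[Theorem 1]{AK}, except that there $C$ is also assumed to have
no atoms, which our proof does not require. Both assertions will follow from
comparing the integrand in \eqref{ir} with $\ind(A(s,t]<x)$. We take
$x=Q^*(t)$ for the first assertion and $x=Q^*(t)+\epsilon$ for the second.

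\section{Auxiliary facts and the integral representation}
\label{directsec}
We use two standard facts. The first is a form of the probability integral
transform.

\begin{lemma}
\label{mass}
For all $t\ge0$ and $x\ge0$,
\[
\int_0^t\ind(A(s,t]<x)~dA(s)=x\wedge A(0,t].
\]
\end{lemma}
\begin{proof}
If $x>A(0,t]$, the integrand is identically $1$. Suppose $x\le A(0,t]$. As
$A$ has no atoms, $s\mapsto A(s,t]$ is continuous and nonincreasing on
$[0,t]$, going from $A(0,t]$ to $0$. So there is a largest $r\in[0,t]$ with
$A(r,t]=x$, and the integrand is the indicator of $(r,t]$.
\end{proof}

The second fact, which also appears as \cite[Lemma 2]{AK}, comes from
splitting the supremum in \eqref{Qstar} at a point $s\in[0,t]$. Since
$X(u,t]=X(u,s]+X(s,t]$ for $u\le s$, we get
\begin{equation}
\label{split}
Q^*(t)=\big(Q^*(s)+A(s,t]-C(s,t]\big)\vee\sup_{s\le u\le t}X(u,t].
\end{equation}

\begin{proposition}
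\label{direct}
The function $Q^*$ solves \eqref{ir}.
\end{proposition}
\begin{proof}
Let $0\le s\le t$. The second term of the maximum in \eqref{split} is at
most $A(s,t]$, so $Q^*(t)$ exceeds $A(s,t]$ exactly when the first term
does. That is,
\begin{equation}
\label{fifo}
Q^*(s)>C(s,t]\iff A(s,t]<Q^*(t).
\end{equation}
By Lemma \ref{mass} with $x=Q^*(t)$,
\[
\int_0^t\ind(Q^*(s)>C(s,t])~dA(s)=Q^*(t)\wedge A(0,t]=Q^*(t).\qedhere
\]
\end{proof}

The idea behind this is the familiar one from Little's law: under first-in
first-out service, each side of \eqref{fifo} says that fluid arriving at
time $s$ is still waiting at time $t$. The proof of
\cite[Proposition 1]{AK} likewise identifies these times $s$ as an interval
of $A$-measure $Q^*(t)$.

\section{Proof of Theorem \ref{mainthm}}
\label{proofsec}
As in \cite{AK}, write $\Theta(Q)(t)$ for the right-hand side of \eqref{ir}.
The next lemma is the step of the descent. It applies to any
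$Q:[0,\infty)\to[0,\infty]$ for which $\Theta(Q)(t)$ is defined.

\begin{lemma}
\label{step}
Let $t\ge0$ and $\epsilon>0$. If $\Theta(Q)(t)>Q^*(t)+\epsilon$, then there
is an $s\in[0,t]$ such that
\[
Q(s)>C(s,t]\ge Q^*(s)+\epsilon.
\]
\end{lemma}
\begin{proof}
Consider the sets
\[
\{s\in[0,t]:~Q(s)>C(s,t]\}\quad\text{and}\quad
\{s\in[0,t]:~A(s,t]<Q^*(t)+\epsilon\}.
\]
The first has $A$-measure greater than $Q^*(t)+\epsilon$, by hypothesis. The
second has $A$-measure at most $Q^*(t)+\epsilon$, by Lemma \ref{mass}. Hence
some $s$ lies in the first set and not in the second. For this $s$, using
\eqref{split} for the middle inequality,
\[
Q(s)>C(s,t]\ge Q^*(s)+A(s,t]-Q^*(t)\ge Q^*(s)+\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
By Proposition \ref{direct}, $Q^*$ is a solution. Let $Q=\Theta(Q)$ be any
solution, and suppose that $Q(t_0)>Q^*(t_0)+\epsilon$ for some $t_0\ge0$ and
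$\epsilon>0$. Since $Q^*\ge0$, Lemma \ref{step} gives $t_1\in[0,t_0]$ with
\[
Q(t_1)>Q^*(t_1)+\epsilon\quad\text{and}\quad C(t_1,t_0]\ge\epsilon.
\]
So the lemma applies again at $t_1$, with the same $\epsilon$. Continuing,
we obtain $t_0\ge t_1\ge t_2\ge\cdots\ge0$ with $C(t_{i+1},t_i]\ge\epsilon$
for every $i$. These intervals are disjoint, so $C(0,t_0]=\infty$, contrary
to local finiteness. Hence $Q\le Q^*$.
\end{proof}

We end with two remarks, neither of which is needed for the theorem.

\noindent{\bf Successive approximations.}
The proof in \cite{AK} shows along the way that the functions $Q_0:=\infty$,
$Q_{k+1}:=\Theta(Q_k)$ converge pointwise to $Q^*$. (They are well defined
because $\Theta$ preserves Borel measurability, by Tonelli's theorem.) Lemma
\ref{step} recovers this with a rate: under the hypotheses of Theorem
\ref{mainthm},
\begin{equation}
\label{rate}
0\le Q_k(t)-Q^*(t)\le\frac{C(0,t]}{k},\quad t\ge0,\quad k\ge1.
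\end{equation}
The lower bound follows by induction, since $\Theta$ preserves order and
fixes $Q^*$. For the upper bound, suppose $Q_k(t)-Q^*(t)>\epsilon>0$.
Applying Lemma \ref{step} to $Q_{k-1},\ldots,Q_0$ in turn produces $k$
disjoint subintervals of $(0,t]$, each of $C$-measure at least $\epsilon$.
Hence $\epsilon\le C(0,t]/k$, which proves \eqref{rate}.

The upper bound is attained for all $k$ and $t$ when $A=C$. In that case
$Q^*=0$ and $Q_1(t)=A(0,t]$. If $Q_k(s)=A(0,s]/k$ for all $s$, then the
condition $Q_k(s)>C(s,t]$ is equivalent to $A(s,t]<A(0,t]/(k+1)$, and Lemma
\ref{mass} gives $Q_{k+1}(t)=A(0,t]/(k+1)$.

\noindent{\bf Atoms.}
The assumption that $A$ has no atoms cannot be dropped. If $A$ is the unit
mass at $1$ and $C$ is Lebesgue measure, then $Q^*(3/2)=1/2$, whereas the
integral in \eqref{ir} can only be $0$ or $1$.

\end{document}
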